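\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\xj}{\mathbf{x}_j}
\newcommand{\xjG}{\mathbf{x}_{j,G}}
\newcommand{\dt}{\delta t}

\begin{document}

\begin{abstract}
This report gives a short proof of the sufficient condition of Boskos and Dimarogonas for well posed decentralized abstractions. The agents are single integrators in $\R^n$, their coupling terms are globally bounded and globally Lipschitz, and the bound on their free inputs is smaller than the bound on the coupling. We steer each agent along a line segment, by a law which cancels the coupling as evaluated on that segment. Well posedness then follows from one triangle inequality and the Picard--Lindel\"of theorem. The same argument verifies the feedback law of the original result, so that its whole statement is recovered, with an upper bound on the cell diameter which is larger by a factor of at least $4/3$.
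\end{abstract}

\title[Well Posed Decentralized Abstractions]{A Short Proof of Well Posedness for Decentralized Abstractions of Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Algorithms for high level planning operate on discrete models, whereas the robots that execute the plans obey differential equations. An abstraction connects the two: it is a transition system whose transitions can be realized by controllers of the continuous system. For a single nonlinear plant, abstractions have been built from approximate bisimulation and simulation relations \cite{PGT08}, \cite{ZPMT12}, and from piecewise affine approximations of the dynamics \cite{ADG07}.

For coupled agents, Boskos and Dimarogonas \cite{BD15} assign a separate transition system to each agent, whose actions record only the cells of that agent and of its neighbors. Their main result \cite[Proposition 4.1]{BD15} gives cell diameters and time steps for which the discretization is well posed, meaning that every such cell configuration enables a transition. The proof solves a differential equation for a reference trajectory and designs a three-term feedback law around it. It then uses an exit time argument for the existence of the closed loop solution, a calculus argument for an auxiliary constraint on the time step, and a Gronwall estimate for the endpoint.

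The extension to invariant domains and multiple transitions in \cite{BD19} retains the reference trajectory and the three-term design. The finite horizon framework of \cite{BD20} cancels the coupling entirely, which allows direct integration of the agent's motion \cite[Lemma 2]{BD20}, but it keeps the reference trajectory and adds a saturation to the law. Closest to our construction is a remark at the beginning of \cite[Section 4]{BD19}. It points out that a law which produces motion at constant velocity can also be used, at the price of finer discretizations.

In this report we show that straight line motion is possible without paying this price. The law in that remark cancels the coupling at the agent's current state, so its magnitude has to be bounded on a whole neighborhood of the cell. We evaluate the coupling on the planned segment instead, which by convexity stays close to the reference point. Inserting the planned path in place of the state is the known principle of exact feedforward linearization \cite{HD03}. Under the standing assumptions of \cite{BD15}, which are listed in Section 3, this gives a proof of well posedness with no reference differential equation. The exit time, calculus and Gronwall arguments are not needed either, and the only result we quote is the textbook existence and uniqueness theorem. Since \cite[Proposition 4.1]{BD15} also asserts that one particular law works, we verify that law too, in a few additional lines.

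\section{Preliminaries and Notation}

We write $|\cdot|$ for the Euclidean norm, $B(R)$ for the closed ball of radius $R$ about $0\in\R^n$, and $A+B$ for the Minkowski sum of two sets. There are $N$ agents. Agent $i$ has $N_i$ neighbors $j_1,\ldots,j_{N_i}$, whose states form the vector $\xj:=(x_{j_1},\ldots,x_{j_{N_i}})\in\R^{N_in}$. For an $N$-tuple $\bar l$ we set ${\rm pr}_i(\bar l):=(\bar l_i,\bar l_{j_1},\ldots,\bar l_{j_{N_i}})$.

We use the Picard--Lindel\"of theorem in its classical form, with the explicit time of existence (see \cite[Chapter II, Theorem 1.1]{H02}; the proof by successive approximations applies to any norm).

\begin{thm}\label{PL}
Let $\|\cdot\|$ be a norm on $\R^m$, let $\xi_0\in\R^m$ and $\tau,c>0$, and let $\Phi:[0,\tau]\times\R^m\to\R^m$ be continuous and locally Lipschitz in its second argument, uniformly in the first. Then the problem $\dot\xi=\Phi(t,\xi)$, $\xi(0)=\xi_0$ has at most one solution on $[0,\tau]$. If $\|\Phi(t,\xi)\|\le c$ whenever $t\in[0,\tau]$ and $\|\xi-\xi_0\|\le c\tau$, then it has a solution on all of $[0,\tau]$, and this solution satisfies $\|\xi(t)-\xi_0\|\le c\tau$.
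\end{thm}

\section{Abstractions for Multi-Agent Systems}

The setting and the definitions of this section are those of \cite{BD15}. The agents evolve according to
\begin{equation}\label{system}
\dot x_i=f_i(x_i,\xj)+v_i,\quad x_i\in\R^n,\quad |v_i|\le v_{\max},\quad i=1,\ldots,N.
\end{equation}
We assume that there are constants $M,L_1,L_2>0$ such that, for all agents and all arguments,
\begin{align}
|f_i(x_i,\xj)|&\le M,\qquad 0<v_{\max}<M, \label{bound}\\
|f_i(x_i,\xj)-f_i(x_i,\xj')|&\le L_1|\xj-\xj'|, \label{lip1}\\
|f_i(x_i,\xj)-f_i(x_i',\xj)|&\le L_2|x_i-x_i'|. \label{lip2}
\end{align}

A \textbf{cell decomposition} $\Sc=\{S_l\}_{l\in\I}$ is a finite or countable cover of $\R^n$ by uniformly bounded sets, whose interiors are pairwise disjoint domains. Its \textbf{diameter} is $d_{\max}:=\sup_{l}{\rm diam}(S_l)$. Together with a time step $\dt>0$ it forms a space-time discretization $\Sc-\dt$, for which we put
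\[
R_{\max}:=(M+v_{\max})\dt.
\]
A \textbf{cell configuration} of agent $i$ is a tuple $\tilde l_i=(l_i,l_i^1,\ldots,l_i^{N_i})\in\I^{N_i+1}$, which lists the cells of $i$ and of its neighbors.

\begin{dfn}
Fix an agent $i$ and a cell configuration $\tilde l_i$. A feedback law $k(t,x_i,\xj;x_{i0})\in\R^n$, defined for $t\in[0,T)$, $(x_i,\xj)\in\R^{(N_i+1)n}$ and $x_{i0}\in\R^n$, has property \textbf{(P)} if:

\noindent\textbf{(P1)} $T>\dt$.

\noindent\textbf{(P2)} The map $k(\cdot\,;x_{i0})$ is locally Lipschitz for every $x_{i0}$.

\noindent\textbf{(P3)} $|k(t,x_i,\xj;x_{i0})|\le v_{\max}$ whenever $x_i\in S_{l_i}+B(R_{\max})$ and
\begin{equation}\label{region}
t\in[0,\dt],\quad x_{i0}\in S_{l_i},\quad x_{j_\kappa}\in S_{l_i^\kappa}+B(R_{\max}),\quad\kappa=1,\ldots,N_i.
\end{equation}
\end{dfn}

\begin{dfn}
The transition $l_i\overset{\tilde l_i}{\longrightarrow}l_i'$ is \textbf{well posed} if some law $k$ with property (P) for $\tilde l_i$ fulfills the following condition.

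\noindent\textbf{(C)} Take any $\bar l\in\I^N$ with ${\rm pr}_i(\bar l)=\tilde l_i$ and any initial states $x_\kappa(0)=x_{\kappa0}\in S_{\bar l_\kappa}$, $\kappa=1,\ldots,N$. Let $v_i=k$, and let every other agent $\kappa$ apply an arbitrary law with property (P) for ${\rm pr}_\kappa(\bar l)$, with parameter $x_{\kappa0}$. Then the solution of \eqref{system} exists on $[0,\dt]$ and $x_i(\dt)\in S_{l_i'}$.

\noindent The discretization $\Sc-\dt$ is \textbf{well posed} if every cell configuration of every agent admits a well posed transition.
\end{dfn}

The next proposition reduces condition (C) to an identity which can be checked by substitution.

\begin{prop}\label{steering}
Let $k$ have property (P) for $\tilde l_i$, and let $p\in S_{l_i'}$. Suppose that for each $x_{i0}\in S_{l_i}$ there is a $C^1$ curve $y$ with $y(0)=x_{i0}$, $y(\dt)=p$ and
\begin{equation}\label{identity}
f_i(y(t),\xj)+k(t,y(t),\xj;x_{i0})=\dot y(t),\quad\forall t\in[0,\dt],\ \xj\in\R^{N_in}.
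\end{equation}
Then $k$ and $l_i'$ fulfill condition (C).
\end{prop}

\begin{proof}
Fix the data in (C), and give $\R^{Nn}$ the norm $\|x\|:=\max_\kappa|x_\kappa|$. On the ball $\|x-x(0)\|\le R_{\max}$ every $x_\kappa$ lies in $S_{\bar l_\kappa}+B(R_{\max})$. There, by \eqref{bound} and (P3), the closed loop vector field has norm at most $M+v_{\max}=R_{\max}/\dt$ for $t\in[0,\dt]$. By Theorem \ref{PL}, the closed loop system has a unique solution on $[0,\dt]$. It stays in this ball, so all inputs respect the bound $v_{\max}$.

Regard the neighbors' part $\xj(\cdot)$ of this solution as a given continuous function. Both $x_i(\cdot)$ and, by \eqref{identity}, $y(\cdot)$ solve
\[
\dot\xi=f_i(\xi,\xj(t))+k(t,\xi,\xj(t);x_{i0}),\quad\xi(0)=x_{i0}.
\]
Uniqueness gives $x_i(\dt)=y(\dt)=p$.
\end{proof}

\section{Admissible Space-Time Discretizations}

We now state the main result. With the choice
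\[
L=\tilde L:=\max_i\big\{2L_2+4L_1\sqrt{N_i}\big\},
\]
its first assertion and part (b) together are \cite[Proposition 4.1]{BD15}. Well posedness itself requires only part (a).

\begin{prop}\label{main}
Consider system \eqref{system} under assumptions \eqref{bound}--\eqref{lip2}, and let $L\ge L_*:=\max_i\{L_2+3L_1\sqrt{N_i}\}$. The discretization $\Sc-\dt$ is well posed if
\begin{align}
d_{\max}&\in\left(0,\frac{v_{\max}^2}{4ML}\right],\label{dmax}\\
\dt&\in\left[\frac{v_{\max}-\sqrt{v_{\max}^2-4MLd_{\max}}}{2ML},\frac{v_{\max}+\sqrt{v_{\max}^2-4MLd_{\max}}}{2ML}\right].\label{deltat}
\end{align}
More precisely, fix an agent $i$, a cell configuration $\tilde l_i$ and any reference point $(x_{i,G},\xjG)\in S_{l_i}\times S_{l_i^1}\times\cdots\times S_{l_i^{N_i}}$, and put $F:=f_i(\cdot,\xjG)$. Under \eqref{dmax} and \eqref{deltat} the following hold.

\noindent\textbf{(a)} Let $p:=x_{i,G}+\dt\,F(x_{i,G})$ and $y(t):=x_{i0}+\frac{t}{\dt}(p-x_{i0})$. The law
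\begin{equation}\label{lawa}
k:=\frac{p-x_{i0}}{\dt}-f_i(y(t),\xj)
\end{equation}
has property (P), and fulfills (C) for every $l_i'$ with $p\in S_{l_i'}$.

\noindent\textbf{(b)} Let $\tilde x$ solve $\dot{\tilde x}=F(\tilde x)$, $\tilde x(0)=x_{i,G}$, and let $z(t):=\tilde x(t)+(1-\frac{t}{\dt})(x_{i0}-x_{i,G})$. The law of \cite{BD15}, namely
\begin{equation}\label{lawb}
k:=\frac{x_{i,G}-x_{i0}}{\dt}+\big[F(\tilde x(t))-F(z(t))\big]+\big[F(x_i)-f_i(x_i,\xj)\big],
\end{equation}
has property (P), and fulfills (C) for every $l_i'$ with $\tilde x(\dt)\in S_{l_i'}$.
\end{prop}

\begin{proof}
\textbf{STEP 1: The available input.}
By \eqref{dmax} and \eqref{deltat}, $\dt$ lies between the roots of $MLs^2-v_{\max}s+d_{\max}$. Hence $d_{\max}/\dt+ML\dt\le v_{\max}$, and so
\begin{equation}\label{budget}
\frac{d_{\max}}{\dt}+L_2M\dt+3L_1\sqrt{N_i}\,M\dt\le v_{\max}.
\end{equation}
In particular $d_{\max}\le v_{\max}\dt\le M\dt$. Under \eqref{region}, each neighbor is therefore within distance $d_{\max}+R_{\max}\le3M\dt$ of its reference point, and \eqref{lip1} gives
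\begin{equation}\label{neighbors}
|F(\xi)-f_i(\xi,\xj)|\le3L_1\sqrt{N_i}\,M\dt,\quad\forall\xi\in\R^n.
\end{equation}

\noindent\textbf{STEP 2: Proof of (a) and of well posedness.}
The law \eqref{lawa} is defined for all $t\ge0$ and is Lipschitz in $(t,x_i,\xj)$, so (P1) and (P2) hold. Assume \eqref{region}. Both endpoints $x_{i0}$ and $p$ of the segment are within $M\dt$ of $x_{i,G}$, hence so is $y(t)$. In
\[
k=\frac{x_{i,G}-x_{i0}}{\dt}+\big[F(x_{i,G})-F(y(t))\big]+\big[F(y(t))-f_i(y(t),\xj)\big]
\]
the norms of the three terms are thus bounded by the three terms of \eqref{budget}, the second by \eqref{lip2} and the third by \eqref{neighbors}. This proves (P3). Identity \eqref{identity} is the definition of $k$, so Proposition \ref{steering} yields (C). Since the cells cover $\R^n$, one of them contains $p$, and the discretization is well posed.

\noindent\textbf{STEP 3: Proof of (b).}
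As $F$ is bounded and Lipschitz, $\tilde x$ exists for all $t\ge0$ and is Lipschitz, which gives (P1) and (P2). Under \eqref{region} we have $|z(t)-\tilde x(t)|\le d_{\max}\le M\dt$. So the three terms of \eqref{lawb} are again bounded by those of \eqref{budget}, and (P3) holds. Setting $x_i=z(t)$ in \eqref{lawb} gives
\[
f_i(z(t),\xj)+k=\frac{x_{i,G}-x_{i0}}{\dt}+F(\tilde x(t))=\dot z(t).
\]
Since $z(0)=x_{i0}$ and $z(\dt)=\tilde x(\dt)$, Proposition \ref{steering} yields (C).
\end{proof}

\begin{rem}
The curve $z$ and the term by term estimation of \eqref{lawb} come from \cite{BD15}. The smaller constant is due to the inequality $d_{\max}\le M\dt$ in Step 1, which replaces the auxiliary constraint $d_{\max}\le R_{\max}$ used there. As $L_*\le\frac34\tilde L$, the choice $L=L_*$ raises the upper bound in \eqref{dmax} by a factor of at least $4/3$.
\end{rem}

\begin{rem}
With $x_i$ in place of $y(t)$, \eqref{lawa} becomes the constant velocity law mentioned in \cite[Section 4]{BD19}, without its planning term. That law can violate (P3) within the range of \cite{BD15}. Take one agent in $\R$ with no neighbors and $f(x)=\max\{-10,\min\{10,x/4\}\}$. Let $M=10$, $v_{\max}=9$, $L_2=1/4$, $\dt=1$, and use the cells $[4m,4m+4]$, $m\in\mathbb{Z}$. Then \eqref{dmax} and \eqref{deltat} hold with $L=\tilde L=1/2$, and $R_{\max}=19$. For the cell $[0,4]$ with $x_{i,G}=0$, $x_{i0}=4$ and $x_i=23$, that law has magnitude $4+23/4>9$.
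\end{rem}

\section{Conclusions}

For single integrator agents in $\R^n$ with bounded, globally Lipschitz couplings and $v_{\max}<M$, every discretization admitted in \cite{BD15} is well posed for an elementary reason. The available input suffices to move each agent at constant velocity, from anywhere in its cell, to the point obtained by one Euler step from the reference point. The same estimate verifies the original feedback law, and both laws remain valid for somewhat coarser decompositions. We do not claim that the constant $L_*$ is optimal.

\end{document}
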